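# Calibration Within Groups Without the Group: Optimal Multi-Class Prediction under Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Two of the three standard notions of group fairness, independence and separation, are linear in the classifier and admit efficient optimal post-processing. The third, sufficiency or calibration within groups, is not linear, and optimality guarantees for it have been confined to binary labels. We consider $m$ classes and $k$ groups, with the group hidden at prediction time, and answer two questions: (i) *what form does a near-optimal sufficient predictor take*, and (ii) *what does it cost to learn one*? Up to error $\varepsilon$, sufficiency becomes linear once the predictor also outputs random dummy copies of the sensitive attribute. Entropic regularization then gives a softmax rule at every point of the accuracy–sufficiency frontier. The resulting algorithm is polynomial in $m$ and $1/\varepsilon$ for fixed $k$. In general it uses $\exp(O(\log m\log k/\varepsilon^2))$ samples and time, and an unconditional lower bound matches this exponent up to a constant factor. If the predicted label alone must be sufficient, the problem is NP-hard to approximate even for two groups.

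## 1. Introduction

A risk score should mean the same thing whoever receives it. Formally, the label $Y$ should be independent of the sensitive attribute $A$ given the output. This requirement is called *sufficiency* (Barocas et al., 2023), and it is one side of the impossibility theorems of Chouldechova (2017) and Kleinberg et al. (2017). A score that may use $A$ meets it by reporting the posterior of $Y$ given $(X,A)$. In many applications $A$ is unavailable or prohibited at prediction time, and the posterior given $X$ alone can be miscalibrated in every group.

For demographic parity and equalized odds, the optimal attribute-blind multi-class classifier is understood. Zhang et al. (2026) write these criteria as linear constraints on confusion matrices and add an entropic regularizer. They obtain a softmax classifier and a smooth dual without any continuity assumption. Sufficiency instead asks certain matrices to have rank one, and *to our knowledge, no multi-class algorithm with an optimality guarantee was known for it*. The general framework of Narasimhan et al. (2019), for example, offers only heuristics for predictive parity, a weakening of sufficiency.

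The binary methods search over the predictive values that the groups will share. With $m$ classes, each such value is a point of a simplex, and the search is exponential in $m$. *It has been unclear whether this cost is inherent.*

We show that it is not, and we determine the true cost. Our predictor attaches a few dummy group names to its label, and we require that a dummy be statistically interchangeable with the real group. This requirement is linear, so the method of Zhang et al. applies to it. Releasing a random subset of the dummies then yields approximate sufficiency. The paper makes four contributions.

- We give an explicit softmax predictor within $\varepsilon$ of any point of the accuracy–sufficiency frontier (Section 4).
- We learn it by post-processing, in fully polynomial time when either $k$ or $m$ is fixed. Two groups need $\tilde O(m^2/\varepsilon^4)$ unlabeled samples (Section 5).
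- For many classes and groups, we show that the sample complexity is $\exp(\Theta(\log m\log k/\varepsilon^2))$. Under the Exponential Time Hypothesis (ETH), quasi-polynomial time is needed even when the distribution is known (Section 6).
- We show that sufficiency of the bare label is NP-hard to optimize within a constant error (Section 6).

## 2. Related Work

**Multi-class fairness.** Alghamdi et al. (2022), Xian and Zhao (2024) and Zhang et al. (2026) post-process under linear criteria. Narasimhan et al. (2024) treat convex constraints on confusion matrices. Neither class contains sufficiency.

**Sufficiency with binary labels.** Celis et al. (2019) reduce ratio constraints to a family of linear problems. Zeng et al. (2022), Baumann et al. (2022) and Benger and Ligett (2026) characterize optimal binary decisions that may depend on the group. Liu et al. (2019) bound the sufficiency gap by the excess risk over the attribute-aware Bayes score, which need not be small for any blind score.

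**Multicalibration.** Hébert-Johnson et al. (2018) calibrate on groups that are functions of the features, so the Bayes score is always feasible. Bharti et al. (2025) bound violations on hidden groups through proxies, but do not compute the optimal trade-off.

**Techniques.** The softmax parametrization and the plug-in dual follow Zhang et al. (2026). Romano et al. (2020) use dummy attributes for equalized odds. Removing correlation by conditioning on exchangeable copies is the de Finetti argument of Raghavendra and Tan (2012) and Brandão and Harrow (2013).

The first step of our sample lower bound is related to the Euclidean covariance-loss problem (Boedihardjo et al., 2024; Jain et al., 2023). Our time lower bound uses free games (Aaronson et al., 2014) in the block form of Babichenko et al. (2016). It also uses randomized colorings from zero-knowledge proofs (Goldreich et al., 1991; Feige and Kilian, 1998).

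## 3. Preliminaries

**Notation.** We write $P_Z$ for the law of $Z$ and $P_{Z\mid S}$ for its conditional law. Logarithms are natural unless a base is shown. Throughout, $m,k\ge2$ and $0<\varepsilon\le1/2$.

**Attribute-blind predictors.** Let $(X,A,Y)$ take values in $\mathcal X\times[k]\times[m]$, and put
$$\eta_{a,y}(x)=\mathbb P(A=a,Y=y\mid X=x),\qquad \eta_y=\sum_a\eta_{a,y}.$$
A *predictor* $h$ draws an output $S=(\hat Y,T)$ using only $X$ and private randomness. Here $\hat Y\in[m]$ is the label. The *tag* $T$ is whatever else is released, such as a score, and may lie in any standard Borel space. The predictor is *untagged* if $T$ is constant.

| Criterion | Condition | Constraint on the joint law | Post-processing samples |
|---|---|---|---|
| Independence | $\hat Y\perp A$ | linear | polynomial (prior work) |
| Separation | $\hat Y\perp A\mid Y$ | linear | polynomial (prior work) |
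| Sufficiency | $Y\perp A\mid S$ | rank one for each output | $\exp(\Theta(\log m\log k/\varepsilon^2))$ |

*Table 1. The three criteria. The last entry holds in the range of Theorem 6.1.*

**Performance and fairness metrics.** Accuracy is $\mathrm{Acc}(h)=\mathbb P(\hat Y=Y)$. The *sufficiency gap*, a multi-class form of that of Liu et al. (2019), is
$$\mathscr G(h)=\mathbb E\|P_{Y\mid S,A}-P_{Y\mid S}\|_1=\mathbb E\|P_{A,Y\mid S}-P_{A\mid S}\otimes P_{Y\mid S}\|_1 .$$
The frontier is $F(\xi)=\sup\{\mathrm{Acc}(h):\mathscr G(h)\le\xi\}$.

This is also the frontier of calibrated probability scores. Given $h$, the score $R=P_{Y\mid S}$ has within-group calibration error $\mathbb E\|P_{Y\mid R,A}-R\|_1\le\mathscr G(h)$ by Jensen's inequality, and $\arg\max R$ is at least as accurate as $\hat Y$. Conversely, for a calibrated score $R$, the gap of $(\arg\max R,R)$ equals that error.

**Post-processing.** The learner receives $N$ fresh draws of $X$ and a probabilistic model $\hat\eta$ with a known bound $\mathbb E\|\hat\eta(X)-\eta(X)\|_1\le\varepsilon_1$. Let $N^*(m,k,\varepsilon)$ be the least $N$ for which, given $\hat\eta=\eta$, some learner attains accuracy at least $F(\xi)-\varepsilon$ and gap at most $\xi+\varepsilon$. It must succeed with probability $2/3$ for every distribution and every feasible $\xi$.

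## 4. Optimal Sufficiency-Constrained Predictor

This section replaces the rank-one condition by a linear one and solves the resulting problem. Proofs are in Appendix A.

**Assumption 4.1 (Feasibility).** Some predictor has gap at most $\xi$.

This only says that the problem has a solution. We assume nothing else about the distribution.

Let $\mathcal T_r$ be the set of multisets of $r$ elements of $[k]$, and let $\mathcal S_r=[m]\times\mathcal T_r$. A predictor with outputs in $\mathcal S_r$ is called *lifted*. List its tag in uniformly random order as $A_1,\dots,A_r$, and put $W=(\hat Y,\{A_1,\dots,A_{r-1}\})$, where braces denote a multiset. The *swap discrepancy* compares the real group with the last dummy:
$$\mathbf D(h)=\big(P_{A,Y,W}-P_{A_r,Y,W},\ \ P_{A,W}-P_{A_r,W}\big)\in\mathbb R^K .$$
Each of these four laws is the image, under a fixed Markov kernel, of the confusion array $\mathbf C(h)=\mathbb E[\eta(X)\otimes h(X)]$. Hence there is a fixed linear map $\mathbf L$ with
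$$\mathbf D(h)=\mathbf L\,\mathbf C(h),\qquad \|\mathbf Lc\|_1\le4\|c\|_1\ \text{ for all }c. \tag{1}$$
The array has $M=km^2|\mathcal T_r|$ entries, and $K\le2M$.

The *thinning* $h^\downarrow$ draws $\ell$ uniformly from $\{0,\dots,r-1\}$ and releases $(\hat Y,\{A_1,\dots,A_\ell\})$. It has the same accuracy as $h$.

**Theorem 4.2 (Linearization).** *For every $r\ge1$:*

1. *For every predictor $g$ there is a lifted predictor $h$ with $\mathrm{Acc}(h)=\mathrm{Acc}(g)$ and $\|\mathbf D(h)\|_1\le\mathscr G(g)$.*
2. *Every lifted predictor satisfies $\mathscr G(h^\downarrow)\le\|\mathbf D(h)\|_1+\sqrt{2\log m/r}$.*

**Proof sketch.** For the first part, sample the dummies from the posterior of $A$ given the output of $g$. For the second, the dummies together carry at most $\log m$ nats about $Y$. After a random number of them have been released, the next one is nearly independent of $Y$. A small swap discrepancy transfers this property to $A$. ∎

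It remains to maximize accuracy subject to $\|\mathbf D(h)\|_1\le\xi$. The dummies are random by design, and the dual scores need not be free of ties. The entropic method of Zhang et al. (2026) is suited to this situation.

For $s=(j,t)\in\mathcal S_r$ and $\tau=\varepsilon/\log|\mathcal S_r|$, define
$$\beta^\lambda_s(x)=\eta_j(x)-\big\langle\lambda,\mathbf L(\eta(x)\otimes e_s)\big\rangle,\qquad h^\lambda_s(x)=\frac{\exp(\beta^\lambda_s(x)/\tau)}{\sum_{s'}\exp(\beta^\lambda_{s'}(x)/\tau)} .$$
On $\Lambda=\{(\lambda,\kappa):\|\lambda\|_\infty\le\kappa\le1/\varepsilon\}$, the dual objective and its stationarity gap are
$$H(\lambda,\kappa)=\tau\,\mathbb E\log\sum_s e^{\beta^\lambda_s(X)/\tau}+\xi\kappa,$$
$$\Gamma(\lambda,\kappa)=\xi\kappa-\langle\lambda,\mathbf D(h^\lambda)\rangle+\varepsilon^{-1}\big(\|\mathbf D(h^\lambda)\|_1-\xi\big)_+ .$$

**Theorem 4.3 (Softmax form).** *Every minimizer of $H$ on $\Lambda$ has $\Gamma=0$. If $(\lambda,\kappa)\in\Lambda$ has $\Gamma\le\varepsilon$, and $g$ is any lifted predictor with $\|\mathbf D(g)\|_1\le\xi$, then*
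$$\mathrm{Acc}(h^\lambda)\ge\mathrm{Acc}(g)-2\varepsilon,\qquad\|\mathbf D(h^\lambda)\|_1\le\xi+2\varepsilon .$$

From now on, $r=\lceil2\log m/\varepsilon^2\rceil$. Under Assumption 4.1, the two theorems show that the thinned softmax rule at a minimizer of $H$ has accuracy at least $F(\xi)-2\varepsilon$ and gap at most $\xi+3\varepsilon$.

**Example 4.4 (Two groups).** The tag is the number $t\in\{0,\dots,r\}$ of dummies from group 1. After collecting the multipliers into an array $\nu$, the scores are
$$\beta_{j,t}(x)=\eta_j(x)-\sum_y\Big[\big(1-\tfrac tr\big)\nu_{y,j,t}\,\eta_{1,y}(x)-\tfrac tr\,\nu_{y,j,t-1}\,\eta_{2,y}(x)\Big].$$
The predictor is therefore one linear softmax layer with $m(r+1)$ outputs on top of $\eta$, followed by thinning.

## 5. Methodology

We now learn the multipliers from data. A hat marks a quantity computed with $\hat\eta$ in place of $\eta$, the empirical law of $X$ in place of the true one, and $\hat\xi=\xi+4(\varepsilon+\varepsilon_1)$ in place of $\xi$. Algorithm 1 runs the conditional gradient method on $\hat H$. The proof of its guarantee is in Appendix B.

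> **Algorithm 1 (Post-processing for sufficiency)**
>
> **Input:** model $\hat\eta$; sample $x_1,\dots,x_N$; parameters $\xi,\varepsilon,\varepsilon_1$.
>
> 1. Set $(\lambda,\kappa)=(0,0)$ and $\gamma=\tau\varepsilon^3/64$.
> 2. While $\hat\Gamma(\lambda,\kappa)>\varepsilon$:
>    - Compute $v=\hat{\mathbf D}(\hat h^\lambda)$.
>    - Set $(\lambda',\kappa')=\varepsilon^{-1}(\operatorname{sign}v,1)$ if $\|v\|_1>\hat\xi$, and $(0,0)$ otherwise.
>    - Update $(\lambda,\kappa)\leftarrow(1-\gamma)(\lambda,\kappa)+\gamma(\lambda',\kappa')$.
>
> **Output:** the thinning of $\hat h^\lambda$.

**Theorem 5.1.** *Algorithm 1 stops after $O(\varepsilon^{-6}\log M)$ iterations, each taking $\mathrm{poly}(N,M)$ operations. Suppose that Assumption 4.1 holds and that*
$$N\ge c\,\varepsilon^{-2}\big(M\log(M/\varepsilon)+\log(1/\delta)\big)$$
*for a sufficiently large absolute constant $c$. Then, with probability at least $1-\delta$, the output $h$ satisfies*
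$$\mathrm{Acc}(h)\ge F(\xi)-5\varepsilon-2\varepsilon_1,\qquad\mathscr G(h)\le\xi+11\varepsilon+8\varepsilon_1 .$$

The cost is governed by
$$M\le km^2\min\{(r+1)^{k-1},\,k^r\}.$$
It is polynomial in $m$ and $1/\varepsilon$ for fixed $k$, and is always at most $\exp(O(\log m\log k/\varepsilon^2))$. The gap and the proof of Theorem 4.2 are symmetric in $A$ and $Y$. Using dummy labels instead of dummy groups therefore gives a fully polynomial algorithm for fixed $m$.

## 6. Lower Bounds

This section shows that the quasi-polynomial cost is necessary, and that the tag is needed for efficiency. Proofs are in Appendix C.

### 6.1. Sample Complexity

**Theorem 6.1.** *Suppose that $\varepsilon\le10^{-5}$, $\log_2m\le\varepsilon^2\sqrt k$ and $\log_2k\le\varepsilon^2\sqrt m$. Then*
$$N^*(m,k,\varepsilon)=\exp\!\Big(\Theta\Big(\frac{\log m\,\log k}{\varepsilon^2}\Big)\Big).$$
*The lower bound holds for $\xi=0$, with fully labeled samples, and with no accuracy requirement.*

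**Proof sketch.** The feature contains a codeword of length $\Theta(\log m\log k/\varepsilon^2)$. The group and the label show crossing slices of it, so they remain correlated unless the output often identifies the codeword. A second component forces the predictor to mix two versions of each codeword in proportions that depend on their unknown frequencies. The learner must therefore see a constant fraction of all codewords. ∎

### 6.2. Computational Complexity

The running time cannot be much improved even when there is nothing to estimate.

**Theorem 6.2.** *There is a constant $\varepsilon_0>0$ with the following property. Given the table of a distribution with $m=k$ and $|\mathcal X|\le k^2$, consider deciding whether some predictor has gap $0$ or every predictor has gap above $\varepsilon_0$. Under ETH, this cannot be done in time $k^{O(\log^{1-\delta}k)}$ for any $\delta>0$.*

By Theorem 4.2, a linear program of size $k^{O(\log k)}$ decides this problem. Without a tag, the problem becomes NP-hard.

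**Theorem 6.3.** *Consider finite distributions with two groups in which $X$ determines $A$ and some untagged predictor has gap $0$. It is NP-hard to find an untagged predictor with gap at most $1/600$ whose accuracy is at least that of the best such zero-gap predictor minus $1/600$.*

## 7. Discussion

**Relation to previous work.** Earlier methods make sufficiency linear by guessing the posterior attached to each output. Our lifted program guesses nothing, because the dummies act as samples from that posterior. This replaces an exponential grid by a quasi-polynomial output set, to which the entropic dual applies directly.

**Meeting the constraint exactly.** Mixing two predictors and revealing the coin averages both accuracy and gap, so $F$ is concave. Put $e=11\varepsilon+8\varepsilon_1$, and suppose that $\xi-\mu$ is feasible for some $\mu\ge e$. Running Algorithm 1 at level $\xi-e$ then gives gap at most $\xi$, at an additional accuracy loss of at most $e/\mu$.

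**Limitations.** The gap weights each group by its probability, so a rare group needs a proportionally smaller $\varepsilon$. The bounds in Theorem 6.1 match only up to a constant in the exponent, and only when both $m$ and $k$ are large. We do not determine the optimal polynomial for fixed $k$.

## 8. Conclusion

Dummy attributes bring sufficiency within reach of the entropic post-processing developed for linear criteria. The multi-class frontier can be learned in polynomial time for any fixed number of groups. With many groups the cost is quasi-polynomial, and this is unavoidable.

## A. Proofs for Section 4

### A.1. Proof of Theorem 4.2

**(Lifting.)** Let $S=(\hat Y,T)$ be the output of $g$. Given $S$, draw $A_1,\dots,A_r$ independently from $P_{A\mid S}$ with fresh randomness, and output $(\hat Y,\{A_1,\dots,A_r\})$. This defines an attribute-blind lifted predictor with the same accuracy.

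We have $P_{A_r,Y\mid S}=P_{A\mid S}\otimes P_{Y\mid S}$. Therefore
$$\|P_{A,Y,S}-P_{A_r,Y,S}\|_1=\mathscr G(g),\qquad P_{A,S}=P_{A_r,S}.$$
Given $S$, the variable $W$ is independent of $(A,Y,A_r)$. Replacing $S$ by $W$ thus applies the same Markov kernel to both laws in each pair, which cannot increase their distance.

**(Thinning.)** Let $h$ be lifted, and let $S$ now denote the output of $h^\downarrow$. The size of its tag reveals $\ell$. Given the multiset $\{A_1,\dots,A_\ell\}$, its order is independent of $(A_r,Y,\hat Y)$. The dummies are also exchangeable given $(Y,\hat Y)$. By the chain rule,
$$I(A_r;Y\mid S)=\frac1r\sum_{\ell=0}^{r-1}I(A_{\ell+1};Y\mid\hat Y,A_1,\dots,A_\ell)=\frac{I(A_1,\dots,A_r;Y\mid\hat Y)}r\le\frac{\log m}r .$$
The triangle inequality gives
$$\mathscr G(h^\downarrow)\le\|P_{A,Y,S}-P_{A_r,Y,S}\|_1+\mathbb E\|P_{A_r,Y\mid S}-P_{A_r\mid S}\otimes P_{Y\mid S}\|_1+\|P_{A_r,S}-P_{A,S}\|_1 .$$
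By the inequalities of Pinsker and Jensen, the middle term is at most $\sqrt{2\log m/r}$. The output $S$ is obtained from $W$ by random deletion, independently of $(A,Y,A_r)$ given $W$. Hence the two outer terms sum to at most $\|\mathbf D(h)\|_1$. ∎

### A.2. Proof of Theorem 4.3

**(Stationarity.)** Differentiation gives $\nabla H=(-\mathbf D(h^\lambda),\xi)$. For any vector $v$,
$$\max_{(\lambda',\kappa')\in\Lambda}\big(\langle\lambda',v\rangle-\xi\kappa'\big)=\varepsilon^{-1}(\|v\|_1-\xi)_+ ,$$
and the maximum is attained at $\varepsilon^{-1}(\operatorname{sign}v,1)$ or at $(0,0)$. Thus
$$\Gamma(\lambda,\kappa)=\max_{(\lambda',\kappa')\in\Lambda}\big\langle\nabla H(\lambda,\kappa),\,(\lambda,\kappa)-(\lambda',\kappa')\big\rangle, \tag{2}$$
which vanishes at a minimizer.

**(Optimality and feasibility.)** The softmax maximizes $\langle\beta^\lambda(x),\cdot\rangle$ plus $\tau$ times the entropy, and entropy lies in $[0,\log|\mathcal S_r|]$. So $\langle\beta^\lambda(x),h^\lambda(x)\rangle\ge\langle\beta^\lambda(x),g(x)\rangle-\varepsilon$. Taking expectations and using $\langle\lambda,\mathbf D(g)\rangle\le\kappa\xi$, we get
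$$\mathrm{Acc}(h^\lambda)+\xi\kappa-\langle\lambda,\mathbf D(h^\lambda)\rangle\ge\mathrm{Acc}(g)-\varepsilon .$$
Together with $\Gamma\le\varepsilon$, this yields
$$\mathrm{Acc}(h^\lambda)-\varepsilon^{-1}\big(\|\mathbf D(h^\lambda)\|_1-\xi\big)_+\ge\mathrm{Acc}(g)-2\varepsilon .$$
The accuracy bound follows. Since accuracies lie in $[0,1]$, the constraint is violated by at most $\varepsilon(1+2\varepsilon)\le2\varepsilon$. ∎

## B. Proof of Theorem 5.1

**(Convergence.)** By (1), moving from $\lambda$ to $\lambda'$ changes each score by at most $4\|\lambda-\lambda'\|_\infty\le8/\varepsilon$. The second derivative of $\hat H$ along the segment is $1/\tau$ times an average variance of these changes. It is therefore at most $64/(\tau\varepsilon^2)$. By (2), each iteration decreases $\hat H$ by at least
$$\gamma\varepsilon-\frac{32\gamma^2}{\tau\varepsilon^2}=\frac{\tau\varepsilon^4}{128}.$$
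Since $\hat H(0,0)\le1+\varepsilon$ and $\hat H\ge-4/\varepsilon$ on $\Lambda$, the iteration bound follows.

**(Generalization.)** By Theorem 4.2, fix a lifted $g$ with $\|\mathbf D(g)\|_1\le\xi$ and $\mathrm{Acc}(g)\ge F(\xi)-\varepsilon$. Put $\tilde{\mathbf C}(h)=\mathbb E[\hat\eta(X)\otimes h(X)]$.

For fixed $h$, the array $\hat{\mathbf C}(h)$ is an average of $N$ independent probability vectors in $\mathbb R^M$ with mean $\tilde{\mathbf C}(h)$. Its expected $\ell_1$ error is at most $\sqrt{M/N}$. By McDiarmid's inequality, the error exceeds $\sqrt{M/N}+\sqrt{2\log(1/\delta')/N}$ with probability at most $\delta'$.

The softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. Multipliers within distance $\varepsilon\tau/16$ therefore give predictors within $\varepsilon/4$ at every $x$. The cube $[-1/\varepsilon,1/\varepsilon]^K$ has a net of that radius with logarithmic size $O(M\log(M/\varepsilon))$. Take a union bound at error $\varepsilon/2$ over this net and $g$. With probability at least $1-\delta$, we get $\|\hat{\mathbf C}(h)-\tilde{\mathbf C}(h)\|_1\le\varepsilon$ for $h=g$ and for every $h=\hat h^\lambda$.

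**(Plug-in error.)** Every $h$ satisfies $\|\tilde{\mathbf C}(h)-\mathbf C(h)\|_1\le\varepsilon_1$. For the predictors above, empirical and true accuracies thus differ by at most $\varepsilon+\varepsilon_1$. By (1), their discrepancies differ by at most $4(\varepsilon+\varepsilon_1)$. In particular, $\|\hat{\mathbf D}(g)\|_1\le\hat\xi$.

Apply Theorem 4.3 to the empirical distribution and transfer the conclusion back:
$$\mathrm{Acc}(\hat h^\lambda)\ge F(\xi)-3\varepsilon-2(\varepsilon+\varepsilon_1),\qquad\|\mathbf D(\hat h^\lambda)\|_1\le\xi+2\varepsilon+8(\varepsilon+\varepsilon_1).$$
By Theorem 4.2, the gap after thinning exceeds the last bound by at most $\varepsilon$. ∎

## C. Proofs for Section 6

### C.1. Proof of Theorem 6.1

The upper bound is Theorem 5.1 with $\varepsilon/11$ in place of $\varepsilon$. For the lower bound, let $d$ be the largest power of two not exceeding $1/(16\varepsilon^2)$, and put
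$$p=\lfloor\tfrac12\log_2k\rfloor,\qquad q=\lfloor\tfrac12\log_2m\rfloor,\qquad n=pqd .$$
A word $\sigma\in\{\pm1\}^{p\times q\times d}$ has fibers $\sigma_{uv}\in\{\pm1\}^d$. Let $u\in[p]$, $v\in[q]$ and $i\in[d]$ be uniform, and let $z$ be a uniform row of a $d\times d$ Hadamard matrix, all independent. Note that $\mathbb E_z\langle z,w\rangle^2=\|w\|_2^2$ for every $w\in\mathbb R^d$.

#### C.1.1. A Useful Lemma

**Lemma C.1.** *There is a set $\mathcal C$ of at least $e^{n/2048}/8$ words such that:*

- *(a) $\mathbb E_{u,v,z}|\langle z,\sigma_{uv}\rangle|\ge\sqrt d/2$ for every $\sigma\in\mathcal C$;*
- *(b) $\langle\sigma,\sigma'\rangle\le n/32$ for all distinct $\sigma,\sigma'\in\mathcal C$.*

*Proof.* The average in (a) is always at most $\sqrt d$. A sum of $d$ independent signs has second moment $d$ and fourth moment at most $3d^2$, so its mean absolute value is at least $\sqrt{d/3}$ by Hölder's inequality. Hence at least a fraction $2/\sqrt3-1>1/8$ of all words satisfy (a).

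Choose greedily among these words. By Hoeffding's inequality, each choice rules out at most a fraction $e^{-n/2048}$ of all words through (b). ∎

#### C.1.2. Complete Proof

**(Construction.)** For $\theta\in[-1,1]^{\mathcal C}$, let $X=(\sigma,b)\in\mathcal C\times\{\pm1\}$ have law
$$\mathbb P_\theta(\sigma,b)=\frac{1+b\theta_\sigma/2}{2|\mathcal C|}.$$
Given $X$, draw the following three objects independently, with $\operatorname{sign}0=1$:

- $A^\circ=\big(v,\,i,\,(\sigma_{u'vi})_{u'\in[p]}\big)$;
- $Y^\circ=\big(u,\,z,\,(\operatorname{sign}\langle z,\sigma_{uv'}\rangle)_{v'\in[q]}\big)$;
- $(A',Y')\in\{\pm1\}^2$, taking the value $(a',y')$ with probability $\frac14\big(1+\frac b2(a'+y')+\frac1{16}a'y'\big)$.

Set $A=(A^\circ,A')$ and $Y=(Y^\circ,Y')$. They take at most $2qd2^p\le k$ and $2pd2^q\le m$ values. The posterior $\eta$ does not depend on $\theta$. For any predictor, writing $\bar b=\mathbb E_\theta[b\mid S]$, we have
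$$\operatorname{Cov}(A',Y'\mid S)=\tfrac14\big(\tfrac14-\bar b^2\big). \tag{3}$$

**(Feasibility.)** We have $\mathbb E_\theta[b\mid\sigma]\in[-\frac12,\frac12]$. So $b$ can be coupled with a variable $w\in\{\pm\frac12\}$ such that $\mathbb E_\theta[b\mid\sigma,w]=w$. Draw $w$ from its law given $X$, and release $(\sigma,w)$ with a constant label.

Given this output, $A^\circ$, $Y^\circ$ and $(A',Y')$ are independent. By (3), the signs $A'$ and $Y'$ are uncorrelated and hence independent. The gap is therefore zero.

**(A small gap reveals the word.)** Suppose that $\mathscr G(h)\le\varepsilon$ under $\mathbb P_\theta$. Recall that $\varepsilon\le1/(4\sqrt d)$. Let $f(A,Y)\in\{\pm1\}$ be the product of $z_i$, the $u$-th sign listed in $A^\circ$, and the $v$-th sign listed in $Y^\circ$. Averaging over $i$ and using (a),
$$\mathbb E f=\tfrac1d\,\mathbb E|\langle z,\sigma_{uv}\rangle|\ge\frac1{2\sqrt d}.$$
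Now draw $A$ and $Y$ independently given $S$, and put $\bar\sigma=\mathbb E_\theta[\sigma\mid S]$. Given $(S,Y,v)$, the mean of $f$ is $\pm\langle z,\bar\sigma_{uv}\rangle/d$. Its overall mean is thus at most
$$\tfrac1d\,\mathbb E|\langle z,\bar\sigma_{uv}\rangle|\le\frac1{\sqrt d}\Big(\frac{\mathbb E\|\bar\sigma\|_2^2}n\Big)^{1/2}.$$
The two means differ by at most $\mathscr G(h)$, so $\mathbb E\|\bar\sigma\|_2^2\ge n/16$. By (b),
$$\|\bar\sigma\|_2^2/n\le\max_\sigma\mathbb P_\theta(\sigma\mid S)+1/32 .$$
Hence $\sigma$ can be guessed from $S$ with probability at least $1/32$ under $\mathbb P_\theta$. Since $d\mathbb P_\theta/d\mathbb P_0\le3/2$,
$$\mathbb E_0\max_\sigma\mathbb P_0(\sigma\mid S)\ge1/48. \tag{4}$$
Condition (4) depends on $h$ but not on $\theta$.

**(Unseen words.)** Draw the coordinates of $\theta$ independently and uniformly from $[-1,1]$, and suppose that $N\le|\mathcal C|/96$. Condition on the labeled sample, the learner's coins, and the coordinates $\theta_\sigma$ of the words in the sample. The output $h$ is then fixed, and the other coordinates remain independent and uniform.

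If (4) fails, the gap exceeds $\varepsilon$. Otherwise put
$$\pi(s)=\max_{\sigma\text{ unseen}}\mathbb P_0(\sigma\mid S=s),\qquad\text{so that}\qquad\mathbb E_0\pi(S)\ge\frac1{48}-\frac N{|\mathcal C|}\ge\frac1{96}.$$
Define $V_\pm(s)=\mathbb E_0[(1+b\theta_\sigma/2)(b\pm\frac12)\mid S=s]$. By (3) and a change of measure,
$$\mathscr G(h)\ge\tfrac14\mathbb E_\theta\big|\bar b^2-\tfrac14\big|\ge\tfrac18\mathbb E_\theta\min_\pm\big|\bar b\pm\tfrac12\big|=\tfrac18\mathbb E_0\min_\pm|V_\pm(S)| .$$

Each $V_\pm(s)$ is affine in $\theta$. Because $\frac b2(b\pm\frac12)\ge\frac14$, the coefficient of $\theta_\sigma$ is at least $\mathbb P_0(\sigma\mid S=s)/4$. Some unseen coordinate therefore has coefficient at least $\pi(s)/4$.

Call $s$ *lucky* if $\min_\pm|V_\pm(s)|<\pi(s)/32$. For each choice of sign, this confines that coordinate to an interval of length at most $1/4$. So each $s$ is lucky with probability at most $1/4$.

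By Markov's inequality, with probability at least $1/2$ the lucky outputs contribute at most half of $\mathbb E_0\pi(S)$. In that event,
$$\mathscr G(h)\ge\frac18\cdot\frac1{32}\cdot\frac12\cdot\frac1{96}>10^{-5}\ge\varepsilon .$$
For some $\theta$, the learner thus succeeds with probability at most $1/2$. We conclude that $N^*>|\mathcal C|/96=e^{\Omega(n)}$. ∎

### C.2. Proof of Theorem 6.2

We use two known results.

- **Gap 3-coloring.** There is a constant $\gamma_0>0$ such that the following problem has no $2^{O(n^{1-\delta})}$-time algorithm for any $\delta>0$ under ETH. Given a graph with $n$ edges and degree bounded by a suitable constant, decide whether it is 3-colorable or every 3-coloring leaves at least $\gamma_0n$ edges monochromatic. This is the quasi-linear PCP of Dinur (2007) followed by the linear-size reductions of Papadimitriou and Yannakakis (1991) and Petrank (1994).
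- **Harmonious coloring** (Lee and Mitchem, 1987). The vertices of a bounded-degree graph on $n$ vertices can be split into $O(\sqrt n)$ independent sets with at most one edge between any two sets.

**(Construction.)** Replace each edge of the coloring instance by three parallel copies. A *query* is a pair $(e,b)$, where $e$ is an edge and $b\in\{0,1\}$. An *answer* assigns an element of $\mathbb Z_3$ to each endpoint of $e$. Two answered queries *pass* if both of the following hold:

1. If their bits are equal, the answers agree on all common vertices.
2. If their bits differ and their edges have the same endpoints, the difference of the answers takes distinct values at the two endpoints.

Call two distinct queries *adjacent* if their edges meet. Partition the queries by a harmonious coloring of this adjacency graph, and split any class larger than $\sqrt n$. This gives $J=O(\sqrt n)$ blocks of size $O(\sqrt n)$, indexed by $\mathbb Z_J$.

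Let $X=(i,\alpha,j,\alpha')$, where $(i,j)$ is a uniform pair of blocks. Given $(i,j)$, the pair $(\alpha,\alpha')$ is uniform among answer lists for the two blocks in which all cross pairs pass. Let $U$ be uniform on $\mathbb Z_J^2$ and independent of $X$. Using two independent fair coins, each recorded in its own variable, set
$$A=(i,\alpha)\ \text{ or }\ U,\qquad Y=(j,\alpha')\ \text{ or }\ U+(i,j).$$
We may take $m=k=2^{O(\sqrt n)}$, and the table can be written in time $2^{O(\sqrt n)}$.

**(Completeness.)** Let $\chi$ be a proper coloring with its colors permuted at random. Draw $w^0_v\in\mathbb Z_3$ independently and uniformly for all vertices $v$, and put $w^1_v=w^0_v+\chi(v)$. Answer each query $(e,b)$ by the restriction of $w^b$ to $e$.

For each $(i,j)$, these answers are uniform among passing lists. If $i=j$, the two lists are equal and uniform. If $i\ne j$, at most one pair of queries overlaps, and each vertex that occurs only once has an independent uniform value. For the overlapping pair there are three cases:

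- Equal bits give equal uniform values on the common vertices.
- Different bits with one common vertex give a uniform pair of values.
- Different bits with two common vertices give uniform masks and a uniform pair of distinct differences.

So $X$ can be coupled with $w=(w^0,w^1)$ in such a way that $w$ is independent of $(i,j)$ and determines the answers. Release a draw of $w$ given $X$, with a constant label. Given $w$, each of the two forms of $A$ is independent of each of the two forms of $Y$. Hence the gap is zero.

**(Soundness.)** Suppose that some predictor has gap at most $\varepsilon_0$. Each outcome of the two coins has probability $1/4$, independently of $S$. Restricting to two of these outcomes gives
$$\mathbb E\|P_{(i,\alpha),(j,\alpha')\mid S}-P_{(i,\alpha)\mid S}\otimes P_{(j,\alpha')\mid S}\|_1\le4\varepsilon_0,\qquad\mathbb E\|P_{(i,j)\mid S}-\mathrm{Unif}\|_1\le4\varepsilon_0 .$$
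Now draw $S$, draw $i$ and $j$ uniformly, and draw $\alpha\sim P_{\alpha\mid i,S}$ and $\alpha'\sim P_{\alpha'\mid j,S}$ independently. Undefined conditional laws may be chosen arbitrarily. The resulting law is within $12\varepsilon_0$ of the true one, under which all pairs pass.

By averaging, there are two deterministic answer tables that fail on at most $12\varepsilon_0J^2$ ordered pairs of blocks. Distinct ordered pairs of adjacent queries lie in distinct ordered pairs of blocks. So only $O(\varepsilon_0n)$ of them fail, when the first query is answered from the first table and the second from the second.

Call a vertex $v$ *good* if all such pairs on edges at $v$ pass. Only $O(\varepsilon_0n)$ vertices are not good. A non-isolated good vertex has at least three incident edges, so condition 1 forces both tables to use a single value $w^b_v$ for each $b$. By condition 2, the coloring $w^1_v-w^0_v$ is proper on all edges between good vertices. Thus only $O(\varepsilon_0n)$ edges are monochromatic, which is fewer than $\gamma_0n$ for small $\varepsilon_0$.

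An algorithm with running time $k^{O(\log^{1-\delta}k)}=2^{O(n^{1-\delta/2})}$, for $0<\delta<1$, would therefore contradict ETH. ∎

### C.3. Proof of Theorem 6.3

Max-Cut is NP-hard to approximate within any ratio above $16/17$ (Håstad, 2001).

**(Construction.)** Given a graph $(V,E)$, take the classes $V\cup\{*_0,*_1\}$. Let $X=(e,A)$ be uniform on $E\times\{0,1\}$. The label $Y$ equals each endpoint of $e$ with probability $2/5$, and equals $*_A$ with probability $1/5$. For $c:V\to\{0,1\}$, let $\mathrm{cut}(c)$ be the fraction of edges cut, and let $\mathrm{cut}^*\ge1/2$ be its maximum. The edge $e$ has an endpoint $v$ with $c(v)=A$ with probability $(1+\mathrm{cut}(c))/2$.

**(Completeness.)** Take an optimal $c$. Predict such an endpoint if there is one, and $*_A$ otherwise. The prediction determines $A$, so the gap is zero. The accuracy is $(3+\mathrm{cut}^*)/10$.

**(Soundness.)** Let $h$ be untagged, put $w_j=\mathbb P(A=1\mid\hat Y=j)$, and let $c(j)$ be the majority group given $\hat Y=j$. For unused labels, choose $c(j)$ arbitrarily. The four entries with $Y\in\{*_0,*_1\}$ contribute
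$$\tfrac45w_j(1-w_j)\ge\tfrac25\min(w_j,1-w_j)$$
to the conditional gap at $j$. Hence $\mathbb P(c(\hat Y)\ne A)\le\frac52\mathscr G(h)$, and
$$\mathrm{Acc}(h)\le\tfrac15+\tfrac15\mathbb P(\hat Y\in e)\le\frac{3+\mathrm{cut}(c)}{10}+\frac{\mathscr G(h)}2 .$$
A predictor as in the theorem therefore yields
$$\mathrm{cut}(c)\ge\mathrm{cut}^*-\tfrac{15}{600}\ge0.95\,\mathrm{cut}^*,$$
and $0.95>16/17$. ∎
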